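# Competition in Place of Submodularity: A Bulow–Klemperer Theorem for Adaptive Recruitment

Claude

*Autonomous unpublished manuscript*

## Abstract

A community sensing system recruits users one at a time, sees their data only after recruiting them, and does not know their costs. Known truthful mechanisms for this task rely on diminishing returns. For general utilities, no truthful mechanism can compete with the optimal policy. Can a larger crowd make up for the missing structure?

We show that it can. Consider any utility function for which surplus data may be discarded, any known and finitely supported joint distribution of the users' data, and any costs in $[0,c_{\max}]$. For every $\varepsilon\in(0,1]$ we give a mechanism that is truthful in expectation, is individually rational, and never pays more than $(1+\varepsilon)B+14\min\{c_{\max},B\}$. Its expected utility is at least that of the optimal adaptive policy that knows all costs, has budget $B$, and recruits from a random $\Omega(\varepsilon^4)$ fraction of the users. This fraction does not depend on the instance, and we prove that it must tend to zero with $\varepsilon$. As consequences, we obtain constant approximations of the optimal adaptive policy on the whole crowd, at the original budget, for adaptive submodular utilities and for subadditive utilities with independent data. The results concern incentives: the mechanism solves the underlying planning problems exactly, which may take exponential time.

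## 1 Introduction

Singla and Krause (2013) modeled community sensing as a sequential purchase of private information. The system has only a probabilistic belief about what each user can sense. It collects bids, recruits a user, observes her data, and then decides whom to recruit next. For submodular utilities and independent users, their mechanism SeqTGreedy obtains a constant fraction of the optimal utility in large markets. The question behind that work is broader: how much does a sensing system lose because its users are strategic?

**Sensing utilities often lack diminishing returns.** Locating an event takes several sensors, and a cheap sensor may be useful only next to a calibrated one. Reduction in predictive variance, which Singla and Krause propose as a further objective, is not submodular in general (Das and Kempe 2008). Correlations add complementarity, since one user's data may reveal who else is worth recruiting. For general utilities, adaptive policies can be exponentially better than non-adaptive ones (Gupta, Nagarajan, and Singla 2017).

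**Complementarity makes truthfulness expensive.** If a task needs every user, then every user is a monopolist, and no constant approximation is possible (Singer 2010). This example is the reason that the literature concentrates on complement-free utilities.

**Crowds can be enlarged.** A platform cannot choose its utility function, but it can attract more users. Following Bulow and Klemperer (1996), we compare a mechanism that does not know the costs with an informed planner who has fewer users. Let $W_\delta$ contain each user independently with probability $\delta$. Let $\mathrm{OPT}(T)$ be the expected utility of the best adaptive policy that knows the costs, pays only those costs, has budget $B$, and recruits from $T$.

> **Main result (Theorems 1–4).** Let $\varepsilon\in(0,1]$ and $\delta=\frac14(\varepsilon/20)^4$. For every sensing problem in the model of Section 2, there is a mechanism that is truthful in expectation and individually rational, always pays at most
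> $$(1+\varepsilon)B+14\min\{c_{\max},B\},$$
> and has expected utility at least $\mathbb E\,\mathrm{OPT}(W_\delta)$ for every cost vector.

When individual costs are small compared with the budget, a constant factor more users therefore makes the overhead of truthfulness as small as desired, with no loss of utility. When costs are unbounded, a budget of $16B$ suffices.

### 1.1 Overview of our approach

We use a small random *panel* of users to set a utility target. We then run the cheapest policy that meets the target, drawing mainly on a larger random *market*. The main task is to bound the information rents without any assumption on the utility.

For market users, the sum of the rents is at most the total influence of a monotone function of the market. By the Margulis–Russo formula, this influence measures how fast the cost falls as the market grows. If the size of the market is drawn from a suitable distribution, the savings from competition pay for the rents.

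Panel users are harder to handle. They can move the target, and the target may be out of reach without them. An argument about intersecting families shows that very few of them are needed on average.

These arguments bound expected payments. A final lottery, funded by whatever the policy leaves unspent, restores monotonicity and turns the bound into one that holds on every run.

Our contributions are:

- A mechanism, SeqTCrowd, with the guarantee above.
- Constant approximations on the whole crowd and at the original budget, with no large market assumption, for two classes of adaptive problems (Theorem 5).
- A lower bound: an overhead of $\varepsilon$ requires $1/\delta\ge\frac12\ln(1/\varepsilon)$, even for deterministic problems (Theorem 6).

### 1.2 Related Work

Singer (2010) introduced budget feasible mechanisms, and Chen, Gravin, and Lu (2011) improved his guarantee for submodular utilities. In large markets, Anari, Goel, and Nikzad (2014) obtained the optimal ratio $1-1/e$ for additive utilities, and Jalaly and Tardos (2017) obtained $1/2.58$ in polynomial time for submodular ones. For subadditive utilities, Bei et al. (2012) showed that a constant ratio is achievable, and Neogi, Pashkovich, and Swamy (2025) gave an $O(\log\log n)$ approximation in polynomial time with demand queries. These works are non-adaptive and exclude complements. Most of them achieve a stronger form of truthfulness than we do. We take from Bei et al. the idea of setting a target on a random sample.

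Bulow and Klemperer (1996) showed that, in a single-item auction with i.i.d. regular bidders, one more bidder is worth as much as knowing the prior. Babaioff, Goldner, and Gonczarowski (2020) proved results of this kind against the first-best in double auctions. Both concern identical goods and values drawn from distributions. Here the users are heterogeneous and their costs are arbitrary.

The literature on frugality shows that truthful mechanisms may overpay by a factor linear in the size of the team they hire (Archer and Tardos 2002; Elkind, Sahai, and Steiglitz 2004). Janson and Sorkin (2013) relate expected VCG payments to expected costs when costs are independent and uniform. Our bound on rents has a similar flavor, but all its randomness comes from the mechanism.

We also use the Margulis–Russo formula (Russo 1981), Frankl's (1978) bound on intersecting families, randomly shifted geometric grids (Goldberg and Hartline 2003), and systematic sampling (Madow 1949).

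## 2 Problem Statement

We follow Singla and Krause (2013), without their assumptions of submodularity and independence.

**Profiles and utility.** There is a set $W$ of $n$ users. User $i$ has a random profile $Y_i$, which the system observes only if it recruits her. The vector $Y=(Y_1,\dots,Y_n)$ has a known, finitely supported, and otherwise arbitrary distribution. Using the data of a set $S$ under realization $y$ gives utility $g(S,y)$, where $g$ is any known real function. The system may discard data that it has bought.

**Policies.** A policy $\pi$ is a deterministic decision tree that repeatedly either selects a new user and observes her profile, or stops. Let $S(\pi,y)$ be the set that it selects, and write
$$v(\pi)=\mathbb E\,g(S(\pi,Y),Y),\qquad x_i(\pi)=\Pr[i\in S(\pi,Y)],\qquad \operatorname{supp}\pi=\{i:x_i(\pi)>0\}.$$
For a vector $b$, put $b(S)=\sum_{i\in S}b_i$. A policy is *$(b,B)$-affordable* if $b(S(\pi,Y))\le B$ with probability one.

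**Incentives.** User $i$ incurs a private cost $c_i\in[0,c_{\max}]$ if she is recruited. Costs are fixed numbers that carry no information about $Y$. We allow $c_{\max}=\infty$ and put $m=\min\{c_{\max},B\}>0$. Users bid before the mechanism tosses any coins.

A mechanism is *truthful in expectation* if, for all bids of the others, bidding $c_i$ maximizes the expected profit of user $i$. The expectation is over $Y$ and the coins. It is *individually rational* if, on every run, each recruited user receives at least her bid and all other users receive nothing. Decisions and payments may depend only on the bids, the coins, and the observed profiles.

**Benchmark.** For $T\subseteq W$, let
$$\mathrm{OPT}(T,B)=\max\{v(\pi):\ \pi\text{ is }(c,B)\text{-affordable},\ \operatorname{supp}\pi\subseteq T\}.$$
We omit $B$ when it is clear. Randomized policies do no better, since they are mixtures of deterministic ones.

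## 3 Existing Mechanisms

**Greedy mechanisms.** SeqTGreedy offers each user a share of the budget proportional to her marginal gain. This requires diminishing returns, and Singer's example shows that no other rule can avoid such a requirement on an unchanged crowd. Let the utility be $1$ if all users are recruited and $0$ otherwise. Suppose that a mechanism succeeds with probability at least $\alpha$ whenever $c(W)\le B$. When all costs are zero, any user can bid $m$ and collect $\alpha m$ in expectation. A truthful mechanism must then pay $\alpha nm$ in total.

**Random posted prices.** One can offer each user a price drawn uniformly from a geometric grid with ratio $1+\varepsilon/2$, ranging from $m$ down to $\varepsilon B/(2n)$, and run the best policy with budget $(1+\varepsilon)B$ on those who accept. This works for every utility. However, it guesses a user's price correctly only with probability $\delta=\Omega(\varepsilon/\log(n/\varepsilon))$, which degrades with $n$.

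**VCG.** Given a target, one can run the policy of least expected cost that reaches it. The target must then be chosen without knowing the costs, and the payments can be far above $B$. Restricting attention to affordable policies also makes the set of alternatives depend on the bids, which can destroy monotonicity.

| Mechanism | Problem class | Utility guarantee | Payments |
|---|---|---|---|
| SeqTGreedy | submodular, independent, small contributions | about $0.21\,\mathrm{OPT}(W)$ | $B$ |
| Random prices | arbitrary | $\mathbb E\,\mathrm{OPT}(W_\delta)$, $\delta=\Omega(\varepsilon/\log\frac n\varepsilon)$ | $(1+\varepsilon)B$ |
| **SeqTCrowd** | arbitrary | $\mathbb E\,\mathrm{OPT}(W_\delta)$, $\delta=\Omega(\varepsilon^4)$ | $(1+\varepsilon)B+14m$ |

## 4 Our main mechanism: SeqTCrowd

Fix $\varepsilon\in(0,1]$ and set
$$\eta=\frac{\varepsilon}{20},\quad h=(1+\eta)m,\quad B'=(1+2\eta)B,\quad Q=(1+9\eta)B'+9h,\quad L=\frac{Q}{1-2\eta}.$$
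Note that $h\le B'$.

### 4.1 Allocation policy of SeqTCrowd

1. **Round the bids.** Let $K=\lceil\log_3(2n/\eta)\rceil$. For each user, draw an independent uniform $\phi_i\in[0,1)$ and let $G_i=\{h\,3^{-\phi_i-j}:j=0,\dots,K\}$. Round her bid up to $b_i\in G_i\cup\{\infty\}$.

2. **Invite users.** Draw $p$ uniformly from $[\frac12,1]$ and $s$ uniformly from $[\eta,1]$, independently, and put $q=(\eta/s)^2$. Using independent coins, form three sets:
   - the *panel* $J$, which contains each user with probability $\eta^3$;
   - the *jury* $A$, which contains each member of $J$ with probability $p$;
   - the *market* $M$, which contains each user outside $J$ with probability $q$.

   Write $\omega=(A,J,M)$. The users in $J\cup M$ are *invited*.

3. **Set the target.** Let $V_b(T)$ be the largest value of a $(b,B')$-affordable policy supported in $T$. The target is $V_b(A)$.

4. **Choose a policy.** Define the *charge* of a policy by
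$$\chi_b(\pi)=\sum_{i\in\operatorname{supp}\pi\setminus J}b_i\,x_i(\pi)+\sum_{i\in J\cap\operatorname{supp}\pi}\Big(B'+\frac{b_i}{\eta}\Big).$$
Let $\pi^\omega(b)$ minimize the charge among the $(b,B')$-affordable policies that are supported in $J\cup M$ and have value at least $V_b(A)$. Ties are broken by any fixed rule.

5. **Run it.** Execute $\pi^\omega(b)$, and pay $b_i$ to each user in the resulting set $S$.

The charge is only an accounting device. Since $\mathbb E\,q=\frac1{1-\eta}\int_\eta^1\eta^2s^{-2}\,ds=\eta$, we have
$$\Pr[i\text{ is invited}]\le\eta+\eta^3\le2\eta.\tag{1}$$

### 4.2 Payment characterization of SeqTCrowd

Steps 1–5 are neither monotone nor truthful. We compute the probability of selection and the payment that each user is still owed, and deliver them on the runs in which she is not invited.

Fix the grids. In what follows, $t$ ranges over $G_i$. For $b_i<\infty$, define the monotone envelope and its rent by
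$$\bar x_i^\omega(b)=\max_{t\ge b_i}x_i\big(\pi^\omega(t,b_{-i})\big),\qquad r_i^\omega(b)=\sum_{t>b_i}\Big(t-\frac t3\Big)\bar x_i^\omega(t,b_{-i}).$$
Let $x_i(b)$, $X_i(b)$ and $R_i(b)$ be the expectations over $\omega$ of $x_i(\pi^\omega(b))$, $\bar x_i^\omega(b)$ and $r_i^\omega(b)$. The mechanism will recruit $i$ with total probability $Z_i$ and pay her $\Theta_i$ in expectation, where
$$Z_i(b)=X_i(b)+\frac{R_i(b)}{2h},\qquad \Theta_i(b)=b_iZ_i(b)+\sum_{t>b_i}\Big(t-\frac t3\Big)Z_i(t,b_{-i}).\tag{2}$$
The second term of $Z_i$ ensures that there are enough occasions on which to pay the rent. The outstanding probability and payment are
$$z_i=Z_i(b)-x_i(b),\qquad d_i=\Theta_i(b)-b_ix_i(b).$$
All these quantities are zero when $b_i=\infty$, and we use $\infty\cdot0=0$.

6. **Settle by lottery.** Let $\sigma=L-b(S)$, and let $w_i=\mathbb E_{\omega,Y}[\sigma\,\mathbf 1\{i\text{ is not invited}\}]$. Recruit each uninvited user with $z_i>0$ with probability $\rho_i=z_i\sigma/w_i$, at price $d_i/z_i$.

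   These choices are correlated as follows. Sort the users by decreasing price and lay out consecutive half-open intervals of lengths $\rho_i$, starting at $0$. Draw $U$ uniformly from $[0,1)$, and recruit the users whose intervals contain one of $U,U+1,U+2,\dots$

Lemma 1 shows that $\rho_i\le1$. The mechanism never needs the profile of a user whom it has not recruited.

### 4.3 Analysis of SeqTCrowd

We state the guarantees here. Full proofs are in the appendices.

**Theorem 1.** *SeqTCrowd is truthful in expectation. If $Y_i$ is independent of the other profiles, then truthful bidding remains optimal for user $i$ conditional on $Y_i$.*

The lottery produces exactly the monotone allocation and the payments in (2). The second statement covers the model of Singla and Krause, in which users are independent and know their own locations.

**Theorem 2.** *SeqTCrowd is individually rational.*

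Every price in the lottery lies between the user's rounded bid and $3h$.

**Theorem 3.** *For all bids, coins and realizations, SeqTCrowd pays at most $(1+\varepsilon)B+14m$.*

This is the core of the analysis. The amount owed to a user is at most twice her rent. We show that the expected cost of the policy plus twice the total rent is at most $Q$. The unspent budget therefore covers the lottery, up to a single payment.

**Theorem 4.** *Let $\delta=\eta^4/4$. For every cost vector and every real $\tau$, the policy $\pi$ chosen under truthful bidding satisfies*
$$\Pr[v(\pi)\ge\tau]\ \ge\ \Pr[\mathrm{OPT}(W_\delta)\ge\tau].$$
*In particular, the expected utility of SeqTCrowd is at least $\mathbb E\,\mathrm{OPT}(W_\delta)$.*

The jurors whose bids are barely changed by rounding contain a copy of $W_\delta$.

The expectations over $\omega$ have exponentially many terms, but they can be replaced by sample averages. By a *planning oracle* we mean a deterministic procedure that solves Steps 3 and 4 exactly and returns the policy together with its probabilities $x_i(\pi)$.

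**Proposition 1.** *Draw a list of $\mathrm{poly}(n,1/\varepsilon)$ independent copies of $\omega$, and replace the law of $\omega$ by the uniform law on this list. The resulting mechanism makes polynomially many oracle calls and satisfies Theorem 4. With probability at least $1-2^{-n}$ over the list, it satisfies Theorems 1–3 for all bids.*

## 5 Consequences and Limits

For complement-free problems, shrinking the crowd and the budget loses only a constant factor, apart from the contribution of a few expensive users. This gives guarantees against the usual benchmark.

For observations $\psi$ of a set $S$, let $\Delta(i\mid\psi)=\mathbb E[g(S\cup\{i\},Y)-g(S,Y)\mid\psi]$. The problem is *adaptive monotone* if $\Delta\ge0$. It is *adaptive submodular* if $\Delta(i\mid\psi)$ never increases when $\psi$ is extended (Golovin and Krause 2011).

**Theorem 5.** *Suppose that $g(\emptyset,\cdot)=0$ and that one of the following holds.*

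*(a) The profiles are independent, and $g(S,y)$ depends on $y$ only through $y_S$ and is monotone and subadditive in $S$.*

*(b) The problem is adaptive monotone and adaptive submodular. The profiles may be correlated.*

*Then there is a mechanism that is truthful in expectation and individually rational, never pays more than $B$, and obtains an absolute constant fraction of $\mathrm{OPT}(W,B)$ in expectation.*

Neither part bounds the cost or the contribution of a single user. The constant is very small, and we have not optimized it.

Section 3 showed that the larger crowd is necessary. The next result shows that no fixed enlargement removes the overhead entirely.

**Theorem 6.** *For every $\delta\in(0,1]$ and $\kappa\ge0$, there is a problem with deterministic profiles and $c_{\max}=1$ that has the following property. Any mechanism that is truthful in expectation, is individually rational, and has expected utility at least $\mathbb E\,\mathrm{OPT}(W_\delta)$ for all costs pays more than $(1+e^{-2/\delta})B+\kappa$ in expectation on some cost vector.*

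## 6 Conclusions and Future Work

We have shown that competition can replace structural assumptions in budgeted, adaptive procurement. For every problem in our model, a crowd larger by a factor $O(\varepsilon^{-4})$ reduces the cost of truthfulness in expectation to $\varepsilon B+O(m)$.

Three questions remain. The best factor lies between $\Omega(\log(1/\varepsilon))$ and $O(\varepsilon^{-4})$. We do not know whether a factor independent of $n$ is possible under universal truthfulness, or when users know their own profiles and those profiles are correlated. Finally, our bounds on rents use exact optimization, and a version for approximate planners would be valuable in practice.

## Appendix A: Proof of Theorem 1

The grids are fixed throughout Appendices A–C. By definition, $X_i$, $R_i$ and $Z_i$ are nonincreasing in $b_i$, and $X_i\ge x_i$. The weights $t-t/3$ over all $t>b_i$ sum to at most $h-b_i$.

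**Lemma 1.** *For every rounded bid vector $b$ and every user with $b_i<\infty$:*

*(a) $b_iz_i\le d_i\le3hz_i$;*

*(b) $d_i\le2R_i$;*

*(c) $w_i\ge Q-\mathbb E\,b(S)>0$ and $0\le\rho_i\le1$.*

*Proof.* Write $d_i=b_iz_i+u_i$, where $u_i$ is the sum over $t>b_i$ in (2). The terms $X_i(t,b_{-i})$ contribute exactly $R_i$ to this sum, and $R_i(t,b_{-i})\le R_i$. Hence
$$0\le u_i\le R_i+(h-b_i)\frac{R_i}{2h}.\tag{3}$$

(a) We have $z_i\ge R_i/(2h)$. So (3) gives $u_i\le(3h-b_i)z_i$.

(b) If $b_i$ is the largest point of $G_i$, then $X_i=x_i$. Otherwise $X_i-x_i\le X_i(3b_i,b_{-i})$, while $R_i\ge2b_iX_i(3b_i,b_{-i})$. In both cases $b_i(X_i-x_i)\le R_i/2$. Therefore
$$d_i\le\frac{R_i}2+b_i\frac{R_i}{2h}+R_i+(h-b_i)\frac{R_i}{2h}=2R_i.$$

(c) Since $b(S)\le B'$, we have $0\le\sigma\le L$. By (1),
$$w_i\ \ge\ L-\mathbb E\,b(S)-2\eta L\ =\ Q-\mathbb E\,b(S)\ \ge\ Q-B'\ \ge\ 4\eta Q\ \ge\ 3\eta L.$$
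The last two steps use $(1-4\eta)(1+9\eta)\ge1$ and $1-2\eta\ge3/4$. The policy never selects an uninvited user, whatever she bids, so $X_i\le2\eta$. Also $R_i\le hX_i$. Thus $z_i\le\frac32X_i\le3\eta$, and $\rho_i\le1$. ∎

*Proof of Theorem 1.* An interval of length $\rho_i\le1$ contains a point of $U,U+1,\dots$ with probability $\rho_i$. So the lottery recruits $i$ with overall probability
$$\frac{z_i}{w_i}\,\mathbb E[\sigma\,\mathbf 1\{i\text{ is not invited}\}]=z_i.$$
It pays her $d_i$ in expectation. This also holds when $z_i=0$, by Lemma 1(a). Adding Step 5, she is recruited with probability $Z_i(b)$ and receives $\Theta_i(b)$ in expectation.

Fix the other bids, and let $Z(\beta)$ be her probability of being recruited when her unrounded bid is $\beta$. This is a nonincreasing step function. By (2), her expected payment is $\beta Z(\beta)+\int_\beta^\infty Z$, which is the formula of Myerson (1981). Her expected profit is
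$$(\beta-c_i)Z(\beta)+\int_\beta^\infty Z\ \le\ \int_{c_i}^\infty Z,$$
with equality at $\beta=c_i$.

Now suppose that $Y_i$ is independent of $Y_{-i}$. Whether a policy selects $i$ is determined by $Y_{-i}$. If $i$ is not invited, then $S$ and $\sigma$ are determined by $\omega$ and $Y_{-i}$. Conditioning on $Y_i$ therefore changes neither her probability of being recruited nor her expected payment. ∎

## Appendix B: Proof of Theorem 2

A user recruited in Step 5 receives $b_i$. A user recruited in Step 6 receives $d_i/z_i\ge b_i$, by Lemma 1(a). Bids are rounded upward, and nobody else is paid. ∎

## Appendix C: Proof of Theorem 3

Fix $b$ and write $V=V_b$, which is a monotone set function. Given $J$, a set $M\subseteq W\setminus J$ and a number $\tau\le V(J)$, define
$$C(\tau,M)=\min\{\chi_b(\pi):\ \pi\text{ is }(b,B')\text{-affordable},\ \operatorname{supp}\pi\subseteq J\cup M,\ v(\pi)\ge\tau\}.$$
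This is finite and nonnegative. It is nondecreasing in $\tau$ and nonincreasing in $M$. The chosen policy has charge $C(V(A),M)$. We write $T-i$ for $T\setminus\{i\}$.

Lemmas 2 and 3 bound the rents by differences of $C$. Lemmas 4 and 5 bound $C$ itself. Lemma 6 combines them.

**Lemma 2.** *For $i\in M$, we have $r_i^\omega(b)\le C(V(A),M-i)-C(V(A),M)$.*

*Proof.* We may assume $b_i<\infty$. Let $\Gamma(t)$ be the minimum charge in Step 4 at bids $(t,b_{-i})$, and let $\xi(t)=x_i(\pi^\omega(t,b_{-i}))$. The target does not depend on $t$, because $i\notin A$.

For grid points $t'<t$, the policy chosen at $t$ is also a candidate at $t'$, where its charge is smaller by $(t-t')\xi(t)$. Thus
$$\Gamma(t)-\Gamma(t')\ge(t-t')\,\xi(t).$$
Policies that avoid $i$ are unaffected by her bid, so $\Gamma(t)\le C(V(A),M-i)$ for all $t$.

Put $t_0=b_i$. As long as $t_k$ is not the largest grid point, let $t_{k+1}$ be the largest maximizer of $\xi$ among the grid points above $t_k$. The envelope equals $\xi(t_{k+1})$ at all grid points in $(t_k,t_{k+1}]$. Hence
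$$r_i^\omega(b)=\sum_k(t_{k+1}-t_k)\,\xi(t_{k+1})\le\sum_k\big(\Gamma(t_{k+1})-\Gamma(t_k)\big)\le C(V(A),M-i)-\Gamma(b_i).\qquad∎$$

**Lemma 3.** *The rents of the panel satisfy*
$$\sum_{i\in J}r_i^\omega(b)\le\frac h{B'}\,C(V(A),M)+\eta\sum_{i\in A}\big[C(V(A),M)-C(V(A-i),M)\big].$$

*Proof.* Let $\pi=\pi^\omega(b)$. Each user in $J\cap\operatorname{supp}\pi$ adds at least $B'$ to the charge and has rent at most $h$. These users account for the first term.

Consider $i\in J\setminus\operatorname{supp}\pi$ with positive rent. Let $t>b_i$ be the largest grid point at which $i$ is in the support of the chosen policy. Then $r_i^\omega(b)\le t-b_i$. Put $b'=(t,b_{-i})$ and $\pi'=\pi^\omega(b')$. The target at $b'$ satisfies
$$V(A-i)\le V_{b'}(A)\le V(A).$$
Since $\pi$ avoids $i$, it is a candidate at $b'$ with unchanged charge. So $\chi_{b'}(\pi')\le C(V(A),M)$. On the other hand, $\pi'$ is $(b,B')$-affordable and has value at least $V(A-i)$. So $\chi_b(\pi')\ge C(V(A-i),M)$. Subtracting gives
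$$\frac{t-b_i}\eta=\chi_{b'}(\pi')-\chi_b(\pi')\le C(V(A),M)-C(V(A-i),M).$$
The right side is zero unless $i\in A$, and it is nonnegative for every $i\in A$. Summing over $i$ proves the lemma. ∎

The next lemma shows that a larger sample can match a smaller one after borrowing very few of its members.

**Lemma 4.** *Let $V$ be any monotone set function. Independently place each user in $J$ with probability $\alpha>0$, in $M_0$ with probability $\beta>\alpha$, and otherwise in neither. Let*
$$k(J,M_0)=\min\{|F|:F\subseteq J,\ V(M_0\cup F)\ge V(J)\}.$$
*Then $\Pr[k(J,M_0)\ge\ell]\le(\alpha/\beta)^\ell$ for every integer $\ell\ge1$.*

*Proof.* Condition on $T=J\cup M_0$. Then $J$ has the product law $\mu$ on subsets of $T$ with parameter $\theta=\alpha/(\alpha+\beta)$. Put $\gamma=\theta/(1-\theta)=\alpha/\beta$, and let
$$\mathcal F=\{J\subseteq T:k(J,T\setminus J)\ge\ell\}.$$
Take $J,J'\in\mathcal F$, possibly equal, and name them so that $V(J)\le V(J')$. The set $(T\setminus J)\cup(J\cap J')$ contains $J'$, so its value is at least $V(J)$. Hence $|J\cap J'|\ge\ell$.

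It remains to show that such a family has measure at most $\gamma^\ell$. This is Frankl's bound, and we include a short proof. We show by induction on $|T|$ that $\mu(\mathcal F)\mu(\mathcal G)\le\gamma^{2\ell}$ whenever every set in $\mathcal F$ meets every set in $\mathcal G$ in at least $\ell$ elements.

The claim is trivial for $\ell=0$. If $\ell\ge1$ and $T=\emptyset$, one of the families is empty. Otherwise, fix an element of $T$. Let $f_1,g_1$ be the measures of the two families conditional on its presence, and $f_0,g_0$ the measures conditional on its absence. Put $u=\gamma^{2\ell}$. By induction, each of $f_0g_0$, $f_0g_1$ and $f_1g_0$ is at most $u$, and $f_1g_1=\lambda u$ with $\lambda\le\gamma^{-2}$.

If $\lambda\le1$, we are done. Otherwise $f_0g_0=(f_0g_1)(f_1g_0)/(f_1g_1)\le u/\lambda$, and so
$$\mu(\mathcal F)\mu(\mathcal G)\le u\Big(\theta^2\lambda+2\theta(1-\theta)+\frac{(1-\theta)^2}\lambda\Big).$$
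The bracket is convex in $\lambda$, and it equals $1$ at both $\lambda=1$ and $\lambda=\gamma^{-2}$. This completes the induction. Take $\mathcal G=\mathcal F$. ∎

Let $M_0$ be a market formed with $q=\eta^2$, the smallest possible value, and put $H=\mathbb E\,C(V(J),M_0)$. By monotonicity,
$$\mathbb E\,C(V(A),M)\le\mathbb E\,C(V(J),M)\le H.\tag{4}$$

**Lemma 5.** $H\le(1+2\eta)B'+2h$.

*Proof.* Apply Lemma 4 with $\alpha=\eta^3$ and $\beta=(1-\eta^3)\eta^2$. Summing over $\ell$ gives
$$\mathbb E\,k(J,M_0)\le\frac{\alpha}{\beta-\alpha}=\frac\eta{1-\eta-\eta^3}\le2\eta.$$
Let $F$ attain $k(J,M_0)$, and take a policy that attains $V(M_0\cup F)$. Its expected cost is at most $B'$, and its support contains at most $|F|$ panel users. Hence $C(V(J),M_0)\le B'+|F|(B'+h/\eta)$. Take expectations. ∎

**Lemma 6.** $\mathbb E\,b(S)+2\sum_iR_i(b)\le(1+8\eta)B'+9h=Q-\eta B'$.

*Proof.* We use the Margulis–Russo formula. If $F$ is any set function and $T_q$ contains each element independently with probability $q$, then
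$$q\,\frac{d}{dq}\,\mathbb E\,F(T_q)=\mathbb E\sum_{i\in T_q}\big[F(T_q)-F(T_q-i)\big].\tag{5}$$
This follows by differentiating the multilinear extension of $F$ along the diagonal. Uninvited users have zero rent, so we treat the market and the panel in turn.

*The market.* Condition on $J$ and $A$. Let $f(q)$ be the expectation of $C(V(A),M)$ when $M$ is formed at rate $q$. The expected cost of a policy is at most its charge. By Lemma 2 and (5), the expectation of $b(S)+2\sum_{i\in M}r_i^\omega$ given $s$ is therefore at most
$$f(q)-2qf'(q)=\frac d{ds}\Big[s\,f(\eta^2/s^2)\Big].$$
Averaging over $s\in[\eta,1]$ gives
$$\frac{f(\eta^2)-\eta f(1)}{1-\eta}\le\frac{f(\eta^2)}{1-\eta}.$$
Since $V(A)\le V(J)$, removing the conditioning yields
$$\mathbb E\Big[b(S)+2\sum_{i\in M}r_i^\omega\Big]\le\frac H{1-\eta}.\tag{6}$$

*The panel.* Condition on $J$ and $M$. Let $\tilde f(p)$ be the expectation of $C(V(A),M)$ when $A$ is formed at rate $p$. This function is nonnegative and nondecreasing. By (5), the sum over $A$ in Lemma 3 has expectation
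$$2\int_{1/2}^1p\,\tilde f'(p)\,dp\le2\tilde f(1)=2C(V(J),M).$$
Lemma 3 and (4) now give
$$\mathbb E\sum_{i\in J}r_i^\omega\le\frac{hH}{B'}+2\eta H.\tag{7}$$

*The total.* Add (6) and twice (7). For $\eta\le1/20$ we have $\frac1{1-\eta}+4\eta\le1+5.1\eta$. Lemma 5 and $h\le B'$ give $H/B'\le3+2\eta$. The total is thus at most
$$(1+5.1\eta)\big[(1+2\eta)B'+2h\big]+2h(3+2\eta)\le(1+8\eta)B'+9h.\qquad∎$$

*Proof of Theorem 3.* By Lemma 1(b), Lemma 6 and Lemma 1(c), every user $j$ in the lottery satisfies
$$\sum_id_i\le2\sum_iR_i\le Q-\mathbb E\,b(S)\le w_j.$$
Fix $\omega$ and $S$. For $u\ge0$, let $a(u)$ be the price of the user whose interval contains $u$, with $a(u)=0$ beyond the last interval. Then
$$\int_0^\infty a(u)\,du=\sum_j\rho_j\frac{d_j}{z_j}=\sigma\sum_j\frac{d_j}{w_j}\le\sigma,$$
where $j$ ranges over the users in the lottery. The function $a$ is nonincreasing and at most $3h$. So the lottery pays
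$$\sum_{k\ge0}a(U+k)\le3h+\int_0^\infty a(u)\,du\le3h+\sigma.$$
The total payment is at most $b(S)+\sigma+3h=L+3h$. Finally, for $\eta\le1/20$,
$$L+3h=\frac{(1+9\eta)(1+2\eta)}{1-2\eta}\,B+\Big(\frac9{1-2\eta}+3\Big)(1+\eta)\,m\le(1+20\eta)B+14m.\qquad∎$$

## Appendix D: Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Call user $i$ *lucky* if $c_i>m$ or $b_i\le(1+\eta)c_i+\eta B/n$. This event depends only on $\phi_i$. We claim that it has probability at least $\eta/2$.

The smallest point of $G_i$ is at most $h3^{-K}\le\eta B/n$. So a user is lucky whenever her cost is at most that point, and in particular when $c_i=0$. Now let $0<c_i\le m$. The two-sided grid $\{h3^{-\phi_i-j}:j\in\mathbb Z\}$ meets $[c_i,(1+\eta)c_i]$ with probability $\log_3(1+\eta)\ge\eta/2$. Such a meeting point is at most $h$. It therefore belongs to $G_i$, unless $c_i$ lies below the smallest point of $G_i$. In both cases $i$ is lucky, which proves the claim.

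Let $T$ be the set of lucky jurors. A user with $c_i>m$ has $c_i>B$, so she lies in the support of no $(c,B)$-affordable policy. Hence every $(c,B)$-affordable policy supported in $T$ is $(b,B')$-affordable, and
$$v(\pi^\omega(b))\ge V_b(A)\ge\mathrm{OPT}(T).$$
Given $p$, users belong to $T$ independently, each with probability at least $\eta^3\cdot\frac12\cdot\frac\eta2=\delta$. So $T$ can be coupled to contain $W_\delta$. The theorem follows because $\mathrm{OPT}$ is monotone. ∎

*Proof of Proposition 1.* Let the list have $N$ entries. All quantities in Section 4.2 are determined by the vectors $x(\pi^\omega(t,b_{-i}))$, so $O(NnK)$ oracle calls suffice. A uniform entry of a random list has the original law, so Theorem 4 is unaffected. If the lottery is ill defined for some list, we skip it.

The proofs of Theorems 1–3 use the law of $\omega$ only through two facts:

- each user is invited with probability at most $2\eta$;
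- for all $b$, the mean of $\sum_i\big(b_ix_i(\pi^\omega(b))+2r_i^\omega(b)\big)$ is at most $Q$.

By (1) and Lemma 6, the original law satisfies them with margins $\eta/2$ and $\eta B'$. The second random variable lies in $[0,(2n+1)B']$, and there are $(K+2)^n$ rounded bid vectors. By Hoeffding's inequality, the list violates one of these conditions with probability at most
$$n\,e^{-N\eta^2/2}+(K+2)^n\,e^{-2N\eta^2/(2n+1)^2}.$$
This is at most $2^{-n}$ for some $N=O(n^3\eta^{-2}\log(K+2))$. ∎

## Appendix E: Proof of Theorem 5

With probability $1/2$, run SeqTCrowd with $\varepsilon=1$ and with $B/16$ in place of $B$. It pays at most $B$, and it obtains at least $O_\delta=\mathbb E\,\mathrm{OPT}(W_\delta,B/16)$, where $1/\delta=640000$.

Otherwise, among the users who bid at most $B$, recruit the one with the largest $\mathbb E\,g(\{i\},Y)$, breaking ties by index, and pay her $B$. This is truthful. Call its utility $v^*$, with $v^*=0$ if there is no such user.

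We show that
$$\mathrm{OPT}(W,B)\le32v^*+33\,O_\delta/\delta,\tag{8}$$
which gives the fraction $\delta/66$. Let $\pi^*$ be an optimal policy. Call a user *cheap* if $c_i\le B/32$ and *expensive* otherwise. On any run, $\pi^*$ selects fewer than $32$ expensive users.

**Case (a).** Split the cheap users selected by $\pi^*$ into blocks $S_0,\dots,S_{32}$. A user belongs to $S_j$ if the cheap users selected before her have total cost in $[jB/32,(j+1)B/32)$. Each block costs at most $B/16$. Whether $i$ is selected is independent of $Y_i$, so subadditivity gives
$$v(\pi^*)\le32v^*+\sum_{j=0}^{32}\mathbb E\,g(S_j,Y).$$

Fix $j$ and $T\subseteq W$. Simulate $\pi^*$, recruiting a requested user only if she lies in $T$ and falls in block $j$. For every other request, feed $\pi^*$ a fresh sample of that user's profile. By independence, the simulated run has the same law as a real one. The simulation is a mixture of $(c,B/16)$-affordable policies supported in $T$, so
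$$\mathrm{OPT}(T,B/16)\ge\mathbb E\,g(S_j\cap T,Y).$$
Assign each user to one of $1/\delta$ parts, independently and uniformly. Each part is distributed as $W_\delta$. Subadditivity then gives $\mathbb E\,g(S_j,Y)\le O_\delta/\delta$, which proves (8).

**Case (b).** We analyze a sampled greedy policy, in the spirit of Amanatidis et al. (2020). The policy considers the cheap users one at a time. It takes those of cost zero first, and then always an unconsidered user who maximizes $\Delta(i\mid\psi)/c_i$ at the current observations $\psi$. It recruits a considered user if she lies in $W_\delta$. It stops when it has spent at least $B/32$ or has considered all cheap users. It therefore spends at most $B/16$.

Let $D$ be the sum of the gains $\Delta$ of the recruited users, and $D'$ the sum over all considered users, each gain being evaluated when the user is considered. The value of the policy is $\mathbb E\,D\le O_\delta$. Membership in $W_\delta$ can be revealed at the moment of consideration, so $\mathbb E\,D'=\mathbb E\,D/\delta$.

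Let $S$ and $\psi$ be the final set and observations, and run $\pi^*$ from its root afterwards. By adaptive monotonicity, the union of the two selected sets has expected utility at least $v(\pi^*)$. By adaptive submodularity, each new user $i$ has conditional gain at most $\Delta(i\mid\psi)$ when she is selected. This gives the standard bound of Golovin and Krause (2011):
$$v(\pi^*)\le\mathbb E\,D+\mathbb E\sum_{i\in S(\pi^*,Y)\setminus S}\Delta(i\mid\psi).$$

In the sum, expensive users contribute at most $32v^*$. Considered users who were not recruited contribute at most $D'-D$. If a cheap user $i$ was never considered, then $c(S)\ge B/32$, and the greedy rule gives $\Delta(i\mid\psi)\le c_iD/c(S)$. Such users contribute at most $32D$ in total. Hence
$$v(\pi^*)\le32v^*+(1/\delta+32)\,O_\delta,$$
which implies (8). ∎

## Appendix F: Proof of Theorem 6

Put $a=e^{-2/\delta}$ and $B=(1-2a)k$, where $k$ is large. There are $k$ groups, each with $k$ ordinary users and one special user. The utility is $1$ if every group has a recruited member, and $0$ otherwise. Ordinary users have cost $1$. The costs of the special users are drawn independently with
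$$\Pr[c\le t]=\min\Big\{1,\frac a{1-t}\Big\},\qquad0\le t<1.$$
This law has an atom of mass $a$ at $0$ and density $a/(1-t)^2$ on $(0,1-a)$. It satisfies $\mathbb E[1-c]=a\ln(1/a)+a=2a/\delta+a$.

**The benchmark.** As $k\to\infty$, the set $W_\delta$ contains an ordinary user from every group with probability tending to one. Use the special user of a group whenever she is present. By the law of large numbers, the total cost divided by $k$ tends in probability to
$$1-\delta\,\mathbb E[1-c]=1-2a-\delta a<1-2a.$$
So the benchmark, averaged over the costs, tends to $1$. The mechanism must therefore recruit at least $(1-o(1))k$ users on average.

**The payments.** Fix a special user and the costs of all others. Let $Z(t)$ and $\Theta(t)$ be her probability of being recruited and her expected payment when her cost is $t$. Truthfulness and individual rationality give $\Theta(t)\ge tZ(t)+\int_t^1Z$ (Myerson 1981). Hence
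$$\mathbb E[Z(c)-\Theta(c)]\le aZ(0)+\int_0^{1-a}\frac{a}{1-t}\,Z(t)\,dt-\int_0^1\Pr[c\le t]\,Z(t)\,dt\le a.$$
Every recruited ordinary user receives at least $1$. So the average total payment is at least the average number of recruits minus $ka$, which is at least $(1-a-o(1))k$.

On the other hand, $(1+a)B=(1-a-2a^2)k$. For large $k$, the average payment exceeds $(1+a)B+\kappa$. The same then holds for the expected payment on some cost vector. ∎
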